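# The Cost of Ephemeral Flattening for Timed Contract Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azzopardi and Pace analyse timed contract automata for conflicts by first flattening them: persistent norms are replaced by ephemeral ones, at a cost exponential in the number $n$ of norms. We show how far additional clocks can reduce this cost, over traces with positive, strictly increasing timestamps. Let $r$ count the actions under obligation, persistent and ephemeral separately. Some automata need $2^r$ states to flatten, whatever clocks and predicates are used. Conversely, every automaton whose predicates are Boolean combinations of difference constraints has a flattening of length $2^r$ times a polynomial. For such automata with no obligations, length polynomial in $n$ and $o(n/\log n)$ clocks, we find a sharp threshold. If the flattening may use $\alpha n/\log_2 n$ clocks, reset only to zero, its optimal worst-case size is $2^{(1-\alpha+o(1))n}$ for $0<\alpha<1$ and polynomial for $\alpha>1$.

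## 1. Introduction

Automata have long been used to find conflicts in contracts [1,2]. If every state is labelled with the norms that apply in it, a clash between a prohibition and an obligation or permission can be read off the state. Timed contract automata [3] carry this approach to real time, using the clocks of timed automata [4]. They also introduce *persistent* norms, which remain active after their state is left, alongside *ephemeral* ones, which do not. Real-time conflicts have also been studied through satisfiability in a metric normative logic [5].

To recover a state-by-state analysis, Azzopardi and Pace [6] flatten a timed contract automaton into one with only ephemeral norms. Their translation records the active norms in the control state, so $n$ norms multiply the number of states by up to $2^n$. We know of no smaller general translation and of no earlier lower bound.

The blow-up looks hard to avoid. Consider an agreement over $n$ resources in which (i) a complaint about a resource puts it under a 15-minute embargo, and (ii) an audit restarts all embargoes that are still running. Any subset of the embargoes may survive an audit, and restarting the timers erases the evidence of which did. A flattening has a single transition in which to react.

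In this paper we show how far the translation can be improved if it may introduce clocks. The lower bounds apply to any automaton that has the same actions, no persistent norms, and the same violating and conflicting traces. The upper bounds assume that predicates are Boolean combinations of difference constraints. As in [6], there are no timeouts. Timestamps are positive and strictly increasing.

1. **Obliged actions are the only inherent source of blow-up.** Obligations on $r$ different actions can force $2^r$ states, whatever the clocks and predicates. Conversely, length $2^r$ times a polynomial always suffices, where $r$ counts persistently and ephemerally obliged actions separately.
2. **Otherwise, size can be traded for clocks.** Take an automaton without obligations or resets, and allow the flattening $k\ge2$ clocks, difference constraints and resets to constants. Up to polynomial factors, the optimal worst-case size lies between $2^{n/(\lfloor k/2\rfloor+1)}$ and $2^{n/\lfloor k/2\rfloor}$.
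3. **A clock reset only to zero is worth $\log_2 n$ norms.** Take obligation-free automata of polynomial length with $o(n/\log n)$ clocks. With $(1-\varepsilon)n/\log_2 n$ such clocks, flattening can require $2^{\varepsilon n}/3$ states. With $(1+\varepsilon)n/\log_2 n$, polynomial length suffices.

Diagonal constraints and resets to constants are known to make timed automata more concise [7,8], and storing discrete data in clock differences is not new. In the other direction, clocks can be minimised at an exponential cost in states [9]. Our construction borrows three further ideas: keeping one clock per past event [10], spreading the rebuilding of a data structure over many operations [11], and coding for memories in which some cells are unavailable [12]. Our contribution is a deterministic simulation of persistent norms without silent steps, together with lower bounds that match it.

Section 2 recalls the model and Section 3 defines flattenings. Section 4 gives the constructions and Section 5 the lower bounds. Section 6 returns to the embargo example, and Section 7 concludes. The longer proofs are in Appendix A.

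## 2. Background

We follow [3,6]. A *label* $\ell=p:a$ pairs a party with an action. An *event* is a performance or an attempt of a label, and a *trace* is a finite sequence of events at times $0<t_1<t_2<\cdots$. All clocks start at zero. The global clock $\gamma$ is never reset, and we leave it out when counting clocks. Logarithms are to base 2.

A *norm* is an obligation $\mathcal O_\tau(\ell)$, a permission $\mathcal P_\tau(\ell)$ or a prohibition $\mathcal F_\tau(\ell)$. Its *window* $\tau$ is a predicate on clock valuations. The norm is *in force* at $v$ if $\tau(v)$ holds, and *expired* at $v$ if
$$\tau^\dagger(v)\;:=\;\forall\delta\ge0\cdot\neg\tau(v+\delta).$$

**Definition.** A *timed contract automaton* $M=\langle Q,q_0,\to,\mathit{pers},\mathit{eph}\rangle$ has finitely many states and transitions. Each transition has a label, a guard, and a reset assigning constants to some clocks. Different transitions with the same source and label have disjoint guards. Each state $q$ carries finite sets $\mathit{pers}(q)$ and $\mathit{eph}(q)$ of norms.

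(In [6], transitions that differ only in their guards may overlap. Such transitions can be merged.)

A *configuration* $(q,v,P,E)$ gives the state, the valuation, and the *active* persistent and ephemeral norms. The initial one is $(q_0,0,\mathit{pers}(q_0),\mathit{eph}(q_0))$. An event first advances $v$ to the valuation $u$ at its timestamp, and is then processed in two stages.

**Deontic semantics:** The event is a *violation* if, at $u$,

- it performs a label on which an active prohibition is in force,
- it attempts a label on which an active permission is in force, or
- some active obligation is expired.

Otherwise, expired permissions and prohibitions are discharged, that is, removed. If the event performs $\ell$, the obligations on $\ell$ that are in force are also discharged.

**Temporal semantics:** If the event performs the label of a transition from $q$ whose guard holds at $u$, the automaton applies the reset and moves to the target $q'$. It adds $\mathit{pers}(q')$ to $P$ and replaces $E$ by $\mathit{eph}(q')$. In every other case, including all attempts, it stays in $q$ and resets nothing.

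**Syntax and parameters:** An *atom* is $x\sim\kappa$ or $x-y\sim\kappa$, where $\kappa$ is an integer and $\sim$ is one of $<,\le,\ge,>$. The second kind is called *diagonal*. In a *difference automaton*, guards and windows are Boolean formulas over atoms, and clocks are reset to natural numbers.

The *size* of $M$ is its number of states plus transitions. Its *length* $|M|$ is that of its full description, with formulas written out and constants in binary. We use three parameters:

- $n$, the *number of norms*, is the number of persistent norms plus the largest number of ephemeral norms in a state;
- $r$ is the number of labels carrying a persistent obligation plus the largest number of labels carrying an ephemeral obligation in a state;
- $c$ is the number of clocks that some transition resets.

## 3. Flattenings

As in [6], a configuration has a *conflict* if an active prohibition and an active obligation or permission on the same label are both in force. A trace is *violating* if one of its events is a violation, and *conflicting* if it leads to a configuration with a conflict.

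**Definition 1.** A *flattening* of $M$ is a timed contract automaton with the same labels, no persistent norms, and the same violating and conflicting traces as $M$.

The translation of [6] gives a flattening with the clocks of $M$ and at most $|Q|2^n$ states. Definition 1 asks only for the preservation of violations and conflicts, which makes the lower bounds stronger. Our constructions preserve more.

**Definition 2.** The *position* of a configuration $(q,v,P,E)$ at delay $\delta\ge0$ records, for each label, which of the three kinds of norm has an active instance in force at $v+\delta$. It also records whether some active obligation is expired at $v+\delta$. A flattening is *faithful* if, after every non-violating trace, it has the same position as $M$ at every delay.

**Lemma 1.** *Let $N$ have the labels of $M$ and no persistent norms. Suppose their positions agree at every delay after each attempt-free trace that violates neither. Then $N$ is a faithful flattening of $M$.*

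*Proof.* Apart from letting time pass, a non-violating attempt only removes expired permissions and prohibitions. These contribute nothing to the position at that or any later time, and the next performance would have removed them before resetting any clock. Deleting such attempts therefore changes neither later violations nor later positions. So positions agree after all traces that violate neither automaton.

The position at delay $\delta$ determines which events are violations after that delay, and the position at delay 0 determines whether there is a conflict. The claim follows by induction on the trace. ∎

## 4. From Persistent Norms to Clocks

One bit is easily kept in a pair of clocks. The difficulty is to update $n$ bits in one transition without branching in $2^n$ ways. We will update only some of the bits at each event, and keep enough history to deduce the others.

Fix a difference automaton $M$ and an integer $L\ge1$. By Lemma 1 we need only consider attempt-free traces, whose events we call *steps* $1,2,\dots$

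**Lemma 2.** *If $\tau$ is a Boolean formula over atoms, then $\tau^\dagger$ is equivalent to such a formula of polynomial length.*

The proof eliminates the quantifier by test points, as in [13].

**Moves and slots:** A *move* is either a transition of $M$ or a pair $(q,\ell)$, which stands for staying in $q$ on $\ell$. A staying move resets nothing, and its guard says that no transition on $\ell$ is enabled. There are at most $|M|^2$ moves. Step $s$ executes exactly one move $e_s$, at a valuation $u_s$ taken before the reset.

We use $n$ *slots*. There is one for each persistent norm, and the others list the ephemeral norms of the current state in a fixed order. Let the bit $b_i^s$ say whether slot $i$ holds an active norm after step $s$. Then
$$b_i^s=\mathit{set}_i(e_s)\vee\big(b_i^{s-1}\wedge\neg\mathit{kill}_{i,e_s}(u_s)\big).\tag{1}$$
Here $\mathit{set}_i(e)$ says that $e$ is a transition whose target issues a norm in slot $i$. The predicate $\mathit{kill}_{i,e}$ is *true* if the slot is ephemeral and $e$ is a transition. Otherwise it depends on the norm in the slot. It is $\tau^\dagger$ for a permission or prohibition, $\tau$ for an obligation on the label of $e$, and *false* in the remaining cases.

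**Checkpoints:** Declare $h$ of the slots *resident*. We need $h>0$ only for Theorem 2. Give each slot a *phase* in $\mathbb Z_L$, spreading the resident slots as evenly as possible, and likewise the others. Step $j$ has phase $j\bmod L$.

The *checkpoint* of slot $i$ is $b_i^j$, where $j$ is the latest step having the phase of $i$, or $j=0$ if there has been none. Resident checkpoints will be kept in the control state. The *record* of step $j$ consists of its move, its phase, and the bits $b_i^j$ of the non-resident slots of that phase. Number the possible records $1,\dots,D$, where
$$D\le |M|^2\,L\,2^{\lceil (n-h)/L\rceil}.$$

**Cells:** After $s$ steps, the set $J_s$ of *needed* steps consists of

- the steps in $(s-L,s]$, and
- for each clock of $M$, the last step $j\le s-L$ that reset it, if there is one.

Thus $|J_s|\le L+c$ and $J_{s+1}\subseteq J_s\cup\{s+1\}$.

The flattening has $L+c$ *cells*, and cell $a$ has two clocks $z_a$ and $y_a$. To store the current step with record $\sigma$ in cell $a$, reset $z_a$ to 0 and $y_a$ to $\sigma$. The record can then be read as $y_a-z_a$, and the time of the step as $\gamma-z_a$. A cell is blank exactly when $z_a=\gamma$. The clocks of $M$ themselves are not kept.

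**Lemma 3.** *Suppose the non-blank cells hold distinct steps among $1,\dots,s$, including all of $J_s$. There are Boolean formulas over atoms with the following meanings at every delay after step $s$:*

1. *$\varphi[\mathit{now}]$ says that the current valuation of $M$ satisfies $\varphi$, for each guard, window or kill predicate $\varphi$;*
2. *$\mathit{active}_i$ says that $b_i^s=1$;*
3. *$\mathit{keep}_a$ says that cell $a$ holds a step of $J_{s+1}$.*

*The formulas depend on the run only through $s\bmod L$ and the resident checkpoints. They have length at most $D\cdot\mathrm{poly}(|M|,L)$.*

The proof recovers the last $L$ valuations from differences between the $z_a$, and unrolls (1) from the checkpoint. We write
$$\mathit{next}_{i,e}:=\mathit{set}_i(e)\vee(\mathit{active}_i\wedge\neg\mathit{kill}_{i,e}[\mathit{now}]).$$

**Translation:** The *type* of an obligation is its label, together with whether it is persistent or ephemeral. We define an automaton $N$ as follows.

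1. **States** are tuples $(q,f,R,H)$. They give the state of $M$, the number of steps modulo $L$, the set of types of active obligations, and the resident checkpoints. The initial state has the values for $s=0$.

2. **Transitions** from $(q,f,R,H)$ are indexed by a move $e$ from $q$, a bit $\beta_i$ for each slot $i$ of phase $f+1$, a new set of types $R'$, and a cell $a$. Given $R$ and $e$, only the two types on the label of $e$ are undetermined, so at most four sets $R'$ are needed. The transition has the label of $e$, and its guard says that
   - $e$ is the first move with this source and label for which $\mathit{guard}(e)[\mathit{now}]$ holds;
   - $\mathit{next}_{i,e}$ has the value $\beta_i$ for each slot $i$ of phase $f+1$;
   - $R'$ is the set of types of those obligation slots $i$ of the target for which $\mathit{next}_{i,e}$ holds;
   - $a$ is the first cell for which $\mathit{keep}_a$ fails.

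   It stores the record given by $e$, $f+1$ and $\beta$ in cell $a$. It leads to $(q',f+1,R',H')$, where $q'$ is the target of $e$ and $H'$ is $H$ updated by the resident bits of $\beta$.

3. **Norms** of $(q,f,R,H)$ are all ephemeral. Let slot $i$ stand, in $q$, for a norm on $\ell$ with window $\tau_i$.
   - A permission or prohibition is included with the window $\mathit{active}_i\wedge\tau_i[\mathit{now}]$.
   - An obligation is included if and only if $\ell$ occurs in $R$. Its window is
   $$(\mathit{active}_i\wedge\tau_i[\mathit{now}])\vee(\neg\mathit{active}_i\wedge\Omega_\ell),$$
   where $\Omega_\ell$ is the disjunction of $\mathit{active}_j\wedge\tau_j[\mathit{now}]$ over the obligation slots $j$ on $\ell$.

An obligation cannot be switched off by making its window false, since it would then be expired and the next event would be a violation. An inactive obligation therefore imitates the active ones on its label.

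**Lemma 4.** *$N$ is deterministic. On an attempt-free trace that violates neither automaton, $N$ takes a transition at every step. After $s$ steps its state has the intended meaning, and its cells satisfy the hypothesis of Lemma 3.*

*Proof.* Guards with the same source and label but different indices $(e,\beta,R',a)$ contradict each other propositionally, so they are disjoint on all valuations.

The rest is by induction on $s$, starting from blank cells. At step $s+1$, Lemma 3 and (1) show that the first three conditions of the guard select the true move, bits and types. At most $|J_{s+1}\setminus\{s+1\}|<L+c$ cells must be kept, so the fourth condition selects a cell. After that cell is overwritten, all of $J_{s+1}$ is stored. ∎

**Theorem 1.** *For every $L\ge1$, a difference automaton $M$ has a faithful flattening that is a difference automaton with $2(L+c)$ clocks, size at most $2^{r+n/L}\,\mathrm{poly}(|M|,L)$ and length at most $2^{r+2n/L}\,\mathrm{poly}(|M|,L)$.*

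*Proof.* We check the hypothesis of Lemma 1. By Lemma 4, all norms of the current state of $N$ are active after each step, as they are initially. By Lemma 3, permissions and prohibitions are in force on the same labels as in $M$, at every delay.

Now consider obligations on a label $\ell$. If $\ell$ does not occur in $R$, neither automaton has an active one. If it does, the disjunction of their windows in $N$ is $\Omega_\ell$, so one is in force in $N$ exactly when one is in force in $M$. The copy of an active obligation expires exactly when the original does. The copy of an inactive one expires only when all active obligations on $\ell$ have expired, and there is at least one of these. Hence the positions agree.

There are at most $|Q|\,L\,2^{r+h}$ states. Each has at most $|M|^2\cdot2^{n/L+2}\cdot4(L+c)$ outgoing transitions and $n$ norms, and each predicate has length at most $D\cdot\mathrm{poly}(|M|,L)$. Take $h=0$. ∎

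Choosing $L=n+1$ gives the following.

**Corollary 1.** *Every difference automaton $M$ has a faithful flattening of length at most $2^r\,\mathrm{poly}(|M|)$.*

**Resets to zero:** Clocks that are reset only to zero can still hold data, through the choice of which ones are reset together.

**Theorem 2.** *Fix an integer $\lambda\ge1$ and reals $0<\alpha\le1$ and $\varepsilon>0$. For large $n$, every difference automaton with $n$ norms and length at most $n^\lambda$ has a faithful flattening that is a difference automaton and*

- *resets clocks only to zero,*
- *has at most $(\alpha+\varepsilon)n/\log n+O(c)$ clocks, and*
- *has length at most $2^{r+(1-\alpha)n}\,n^{O(1)}$.*

*The implied constants depend only on $\lambda$, $\alpha$ and $\varepsilon$.*

The proof encodes each record by a constant number of clocks drawn from a common pool. The code carries almost $\log n$ bits per clock, whichever clocks happen to be free.

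**Conjunctive predicates:** One might suspect that the exponential has merely been hidden in the Boolean structure of the guards. For permissions and prohibitions with ordinary time limits, that structure is not needed.

**Theorem 3.** *Let $M$ be a difference automaton without obligations that resets clocks only to zero. Suppose each window is an interval of one clock, and the guards leaving each state on each label are intervals of one common clock. Then $M$ has a faithful flattening of polynomial length that resets clocks only to zero and whose guards and windows are conjunctions of atoms.*

The proof uses more clocks, so that every decision is made by a decision tree of polynomial size.

## 5. Lower Bounds

Both lower bounds use the same control structure. A *selector* of depth $m$ has an initial state at level 0 and two states $s_{i,0}$ and $s_{i,1}$ at each level $1\le i\le m$. From level $i-1$, the label *no* leads to $s_{i,0}$ and the label *yes* leads to $s_{i,1}$. All guards are true, and there are no resets or ephemeral norms. Further labels $\ell_1,\dots,\ell_m$ trigger no transitions. For $A\subseteq\{1,\dots,m\}$, let $w_A$ be the sequence of $m$ performances with *yes* at the positions in $A$ and *no* elsewhere.

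**Obligations:** Let $A_r$ be the selector of depth $r$ with
$$\mathit{pers}(s_{i,1})=\{\mathcal O_{\mathit{true}}(\ell_i),\ \mathcal F_{\gamma=r+i}(\ell_i)\},\qquad \mathit{pers}(s_{i,0})=\{\mathcal F_{\gamma>2r}(\ell_i)\}.$$
It has $2r+1$ states and obligations on $r$ labels.

**Theorem 4.** *Every flattening of $A_r$ has at least $2^r$ states, whatever its clocks, resets and predicates.*

*Proof.* Run $w_A$ at times $1,\dots,r$, and consider one further event at a time $t>r$. In $A_r$:

- no attempt is a violation;
- an attempt gives a conflicting trace exactly when $t=r+i$ for some $i\in A$;
- performing $\ell$ is a violation exactly when $\ell=\ell_i$ and either $i\in A$ and $t=r+i$, or $i\notin A$ and $t>2r$.

The same holds in the flattening. Let $(q,v,\emptyset,E)$ be its configuration after $w_A$. By the first fact, at no time $t>r$ is an obligation of $E$ expired or a permission of $E$ in force. So a prohibition of $E$ on $\ell$ is in force at $t$ exactly when performing $\ell$ at $t$ is a violation. Also, an attempt at $t$ gives a conflict exactly when an obligation and a prohibition of $E$ on one label are in force at $t$.

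Let $i\in A$. There is a conflict at time $r+i$, when only $\ell_i$ is prohibited. So $E$ contains an obligation on $\ell_i$.

Let $i\notin A$. An obligation on $\ell_i$ in $E$ would be unexpired at time $2r+1$, and hence in force at some $t\ge2r+1$. But $\ell_i$ is prohibited at $t$ and there is no conflict then. So $E$ contains no such obligation.

The trace $w_A$ performs no $\ell_i$, so $E$ and $\mathit{eph}(q)$ contain the same obligations on these labels. Thus $q$ determines $A$. ∎

The factor $2^r$ in Corollary 1 is therefore optimal.

**Prohibitions:** Let $B_n$ be the selector of depth $n$ with $\mathit{pers}(s_{i,1})=\{\mathcal F_{\mathit{true}}(\ell_i)\}$ and no other norms. It has $n$ norms, $r=c=0$, and length $O(n\log n)$.

**Theorem 5.** *Let $N$ be a flattening of $B_n$ with $k$ clocks and size $S$.*

1. *With arbitrary predicates and resets, $S\ge 2^{n/(k+1)}/n$.*
2. *With arbitrary predicates and resets only to zero, $N$ has at least $2^n/(n+1)^k$ states.*
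3. *If $N$ is a difference automaton, then $S\ge 2^{n/(\lfloor k/2\rfloor+1)}/(n+1)^2$.*
4. *If $N$ is a difference automaton without diagonal atoms, it has at least $2^n$ states.*

*Proof.* Fix $G>0$ and run $w_A$ at times $G,2G,\dots,nG$. Let $q$ be the state reached by $N$, let $E$ be its active norms, and let $u$ be its valuation at time $(n+1)G$.

An attempt at that time is not a violation, so no obligation of $E$ is expired. Any prohibition in $\mathit{eph}(q)\setminus E$ was expired when it was discharged, and no clock has been reset since. Hence performing $\ell_i$ at that time is a violation exactly when $\mathit{eph}(q)$ has a prohibition on $\ell_i$ whose window holds at $u$. In $B_n$ it is a violation exactly when $i\in A$. So *the state $q$ and the truth values of the windows at $u$ determine $A$.*

For each clock $x$, let $j_x\in\{1,\dots,n\}$ be the step of its last reset and $\rho_x$ the value assigned. Put $j_x=\rho_x=0$ if there was none. Then
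$$u(x)=(n+1-j_x)G+\rho_x.$$

(1) The value $u(x)$ is determined by $j_x$ and the transition taken at that step. It has at most $n(S-1)+1\le nS$ possibilities. Hence $2^n\le S(nS)^k$.

(2) The $j_x$ alone determine $u$, and they have at most $(n+1)^k$ possibilities.

(3) Choose $G$ greater than the largest absolute constant in an atom plus the largest reset value. Non-diagonal atoms then have fixed truth values at $u$. A diagonal atom on $x-y$ is decided by $j_x$ and $j_y$, unless $j_x=j_y>0$. In that case it is decided by the transition taken at that step. At most $\lfloor k/2\rfloor$ steps are the last reset of two or more clocks. Hence $2^n\le S\,(n+1)^k S^{\lfloor k/2\rfloor}$, and the bound follows since $k\le2(\lfloor k/2\rfloor+1)$.

(4) With the same $G$, all atoms have fixed truth values, so $q$ determines $A$. ∎

By parts 2 and 4, the factor $2^n$ of [6] is necessary up to a polynomial if no clocks are added, or if only non-diagonal atoms are allowed. Part 3 and Theorem 1 with $L=\lfloor k/2\rfloor$ give the second result of the introduction, in which the two exponents differ by the effect of two clocks. Part 1 shows that arbitrary predicates could at best roughly halve the number of clocks. For resets to zero, the bounds agree in the leading constant.

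**Corollary 2.** *Fix an integer $\lambda\ge2$, a real $\alpha>0$ and a function $c(n)=o(n/\log n)$. Consider obligation-free difference automata with $n$ norms, length at most $n^\lambda$ and at most $c(n)$ clocks. Allow flattenings at most $\alpha n/\log n$ clocks, reset only to zero. In the worst case, the least size of such a flattening is $2^{(1-\alpha+o(1))n}$ if $\alpha<1$, and $n^{O(1)}$ if $\alpha>1$.*

*Proof.* Let $\alpha<1$. The class contains $B_n$ for large $n$. If $k\le\alpha n/\log n$, then $(n+1)^k\le3\cdot2^{\alpha n}$, so Theorem 5(2) gives at least $2^{(1-\alpha)n}/3$ states. For the upper bound, apply Theorem 2 with $\alpha-2\varepsilon$ in place of $\alpha$, for arbitrarily small $\varepsilon$.

If $\alpha>1$, apply Theorem 2 with 1 in place of $\alpha$ and $\varepsilon<\alpha-1$. ∎

## 6. Case Study

The embargo agreement of Section 1 has states $q_0,\dots,q_n$. From any state, $B:\mathit{complain}_i$ resets $x_i$ and leads to $q_i$, which carries the persistent norm $\mathcal F_{x_i\le15}(A:\mathit{get}_i)$. From any state, $B:\mathit{audit}$ resets all the $x_i$ and leads to $q_0$.

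The translation of [6] makes $2^n$ reachable copies of $q_0$, one for each set $P$ of embargoes. Each copy has an audit transition for every surviving set $P'\subseteq P$. All $3^n$ of these transitions have satisfiable guards, so pruning unsatisfiable guards removes none of them. Theorem 3 applies to this agreement, and gives a flattening of polynomial length with conjunctive guards.

To see the translation of Section 4 at work, take $n=L=2$ and give the first embargo phase 0. Suppose there are complaints about resources 1 and 2 at times 1 and 10, and an audit at time 20. These steps are stored in cells 1, 2 and 3.

The record of step 2 says that the first embargo is active, and the audit does not update this checkpoint. However, step 1 is still stored. The formula $\mathit{active}_1$ finds that $x_1$ had the value $z_1-z_3=19$ at the audit, and so evaluates to false.

At time 25, party $A$ may therefore get resource 1, although $x_1=5$ in the original automaton. Getting resource 2 would be a violation, since $z_2-z_3=10$. Step 4 brings the first checkpoint up to date, and at step 5 the cells of both complaints become available for reuse.

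## 7. Conclusions

For difference automata, the exponential cost of flattening has two sources. The number of obliged actions gives a cost that no clocks can remove. The remaining cost can be exchanged for clocks, and for obligation-free automata of polynomial length with few clocks we have determined the rate of exchange.

These results concern the size of a flattening, and do not by themselves speed up conflict analysis. The state-by-state test of [6] remains sound on our automata, but it may raise more false alarms, because it does not know which valuations are reachable. We have proved the two kinds of lower bound on separate families, and do not claim that their product is always necessary. We also leave open whether the threshold of Corollary 2 can be attained with conjunctive predicates.

## References

[1] S. Fenech, G. J. Pace and G. Schneider. Automatic conflict detection on contracts. In *ICTAC 2009*, LNCS 5684, 200–214.

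[2] S. Azzopardi, G. J. Pace, F. Schapachnik and G. Schneider. Contract automata: an operational view of contracts between interactive parties. *Artificial Intelligence and Law* 24(3):203–243, 2016.

[3] S. Chircop, G. J. Pace and G. Schneider. An automata-based formalism for normative documents with real-time. In *JURIX 2022*, 158–163.

[4] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2):183–235, 1994.

[5] K. Kharraz, G. Schneider and M. Leucker. On conflicts and satisfiability in metric timed normative logics. In *JURIX 2024*, 308–313.

[6] S. Azzopardi and G. J. Pace. Sound conflict analysis for timed contract automata. arXiv:2410.12585, 2024. Short version in *JURIX 2024*, 250–255.

[7] R. Lanotte, A. Maggiolo-Schettini and S. Tini. Concurrency in timed automata. In *FCT 2001*, LNCS 2138.

[8] P. Bouyer and F. Chevalier. On conciseness of extensions of timed automata. *Journal of Automata, Languages and Combinatorics* 10(4):393–405, 2005.

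[9] S. Guha, C. Narayan and S. Arun-Kumar. Reducing clocks in timed automata while preserving bisimulation. arXiv:1404.6613, 2014.

[10] C. Baier, N. Bertrand, P. Bouyer and T. Brihaye. When are timed automata determinizable? In *ICALP 2009*.

[11] M. H. Overmars. *The Design of Dynamic Data Structures*. LNCS 156, 1983.

[12] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problems of Information Transmission* 10(2), 1974.

[13] R. Loos and V. Weispfenning. Applying linear quantifier elimination. *The Computer Journal* 36(5):450–462, 1993.

## A. Proofs

### Proof of Lemma 2

Along $v+\delta$, diagonal atoms are constant, and an atom $x\sim\kappa$ can change its value only at $\delta=\kappa-v(x)$. So $\tau$ holds for some $\delta\ge0$ exactly when it holds at, or immediately after, either $\delta=0$ or one of these points with $v(x)\le\kappa$.

At the point $\kappa-v(x)$, an atom $y\sim\kappa'$ becomes $y-x\sim\kappa'-\kappa$. Immediately after a point, a non-diagonal atom of $\tau$ becomes the same atom as at the point, with $\le$ replaced by $<$ and $>$ replaced by $\ge$. Thus $\neg\tau^\dagger$ is a disjunction of linearly many modified copies of $\tau$, each with at most one side condition $x\le\kappa$. ∎

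### Proof of Lemma 3

Blankness and the relative age of cells are expressed by comparing the $z_a$ and $\gamma$. A *record test* says that a cell has a given move, phase or stored bit. It is a disjunction of at most $D$ equalities $y_a-z_a=\sigma$. Below, "cell" means a non-blank cell.

*The current valuation.* The last step that reset a clock $x$, if any, lies in $J_s$. It is therefore held by the youngest cell $a'$ whose move resets $x$. If that move assigns the value $\rho$, the current value of $x$ is $z_{a'}+\rho$. If there is no such cell, the value is $\gamma$.

Substituting these expressions into an atom gives another atom. So an atom of $M$ is expressed by a disjunction over the choices of cell and move for its at most two clocks. Each disjunct asserts that the choice is correct and that the substituted atom holds. Replacing every atom of $\varphi$ in this way gives $\varphi[\mathit{now}]$.

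*Past valuations.* Let cell $a$ hold a step $j\in(s-L,s]$. The last reset of $x$ before step $j$, if any, either lies in $(s-L,s]$ or is the last reset of $x$ up to step $s-L$. In both cases it lies in $J_s$. It is therefore held by the youngest cell $a'$ that is older than $a$ and whose move resets $x$. So $u_j(x)=z_{a'}-z_a+\rho$, or $u_j(x)=\gamma-z_a$ if there is no such cell.

Substitution again takes atoms to atoms, since $z_a$ cancels in a diagonal atom. We obtain a formula $\varphi[a]$ expressing $\varphi(u_j)$.

*Active slots.* Let $j_0$ be the step of the checkpoint of slot $i$. Then $j_0>s-L$, so all later steps are stored. If $j_0>0$, it is held by the youngest cell having the phase of $i$, and the checkpoint is in that record or among the resident checkpoints. If $j_0=0$, no cell has that phase, and the checkpoint is the constant $b_i^0$.

Say that a cell $a$ with move $e$ *sets* $i$ if $\mathit{set}_i(e)$ holds, and *kills* $i$ if $\mathit{kill}_{i,e}[a]$ holds. Unrolling (1), we have $b_i^s=1$ exactly when one of the following holds:

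- the checkpoint is 1, and no cell later than step $j_0$ kills $i$;
- some cell later than step $j_0$ sets $i$, and no strictly younger cell kills $i$.

This defines $\mathit{active}_i$.

*Cells to keep.* Call a cell *recent* if it is the youngest of its phase and that phase is not $(s+1)\bmod L$. The recent cells hold exactly the steps in $(s+1-L,s]$. All other cells hold steps up to $s+1-L$, and for each clock they include its last reset up to that step. So $\mathit{keep}_a$ says that $a$ is recent, or that for some clock $x$ it is the youngest non-recent cell whose move resets $x$.

Each definition uses a bounded nesting of conjunctions and disjunctions over cells, moves, clocks and phases, together with substitution into a formula $\varphi$. By Lemma 2, $\varphi$ has polynomial length. The results are therefore formulas of length $\mathrm{poly}(|M|,L)$ in atoms and record tests. ∎

### Proof of Theorem 2

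*A code.* Suppose that $T\ge W$ and
$$\binom Wd>D\,(T+\ln D).\tag{2}$$
Then the $d$-element subsets of a $T$-element set can be coloured with $D$ colours so that every $W$-element subset contains a $d$-set of each colour. To see this, colour independently and uniformly at random. A given $W$-set misses a given colour with probability at most $\exp(-\binom Wd/D)<\exp(-T)/D$. There are at most $2^TD$ such pairs, so some colouring has no failure. Fix one.

*Cells with resets to zero.* Replace the clocks $y_a$ by a common pool of $T=d(L+c)+W$ clocks, called *tags*. A tag *belongs* to a non-blank cell $a$ if it equals $z_a$. It is *free* if it belongs to no cell. To store the record $\sigma$ in cell $a$, reset to zero both $z_a$ and the first $d$-set of free tags that has colour $\sigma$.

Timestamps are positive and distinct, and only free tags are reset. By induction, the tags belonging to a cell are exactly the $d$ chosen when it was last written. At least $W$ tags are therefore free, so the required $d$-set exists.

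A non-blank cell holds $\sigma$ exactly when all tags of some $d$-set of colour $\sigma$ belong to it. Use this formula in place of $y_a-z_a=\sigma$ in the record tests. Split each transition into at most $T^d$ copies, one for each $d$-set of the required colour. The guard of a copy also says that its set is the first free one of that colour, so the copies have disjoint guards.

The correctness arguments for Lemmas 3 and 4 and Theorem 1 are unchanged. Size and length grow by a factor polynomial in $T^d$.

*Parameters.* Choose an integer $g>(3\lambda+3)/\varepsilon$ and put
$$h=n-\lceil\alpha n\rceil,\qquad L=\Big\lceil\frac{n-h}{g\log n}\Big\rceil,\qquad d=g+3\lambda+2,\qquad W=\Big\lceil\frac n{\log^2n}\Big\rceil.$$
For large $n$ we have $D\le2n^{g+2\lambda+1}$. Since $c\le n^\lambda$, we also have $T=O(n^\lambda)$. The right side of (2) is thus $O(n^{d-1})$ and the left side is $n^{d-o(1)}$, so (2) holds for large $n$.

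The number of clocks is
$$(d+1)(L+c)+W=\alpha\Big(1+\frac{3\lambda+3}g+o(1)\Big)\frac n{\log n}+O(c),$$
which is within the stated bound. Finally, $h\le(1-\alpha)n$ and $n/L\le(g/\alpha)\log n$, and both $D$ and $T^d$ are polynomial in $n$. The count in the proof of Theorem 1 gives length at most $2^{r+(1-\alpha)n}n^{O(1)}$. ∎

### Proof of Theorem 3

The flattening keeps the state and clocks of $M$, and takes a transition at every step. Its states carry the ephemeral norms of the corresponding states of $M$. Reissuing these on a staying move is harmless, since any that $M$ has discharged are still expired.

For this proof, let $n$ count only the persistent norms. Norm $i$ has a window $\tau_i$ on a clock $x_i$, and $\tau_i^\dagger$ is a single atom or a constant. Put $L=2n+2$. The control state counts steps modulo $2L$. Step $s$ *services* norm $i$ if $s\equiv i\pmod L$.

*Trees and registers.* We describe decisions by *small trees*, which are decision trees over atoms with polynomially many leaves. Each leaf is a conjunction of atoms, and the leaves partition the valuations. Running a constant number of small trees in succession gives a small tree.

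A *flag* is a pair of clocks $w,w'$. It is set by resetting $w$ alone, cleared by resetting both, and read by testing $w<w'$. A *register* has one flag per value, and holds its initial value when all flags are clear. A register with polynomially many values is read by a small tree. One transition can overwrite any number of registers with values known at its leaf.

*Recent history.* Use clocks $z_j$ and $x_{i,j}$, and flags $(i,j)$, with $j$ taken modulo $2L$. Step $s$ resets $z_s$ and writes to flag $(i,s)$ whether it resets $x_i$. If it does, it also resets $x_{i,s+1},\dots,x_{i,s+L}$.

*Older history.* Use $L$ *banks* of $L$ clocks each, and divide the steps into *epochs* of $L$ steps. In each epoch one bank is *current*, and the $j$-th step of the epoch resets its $j$-th clock. Each norm has two *pointers*, which are registers naming a bank clock or $\gamma$. Initially both name $\gamma$.

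- Whenever $x_i$ is reset, $\mathit{cur}_i$ is pointed at the bank clock reset in that step.
- Whenever $i$ is serviced, $\mathit{old}_i$ receives the updated value of $\mathit{cur}_i$.

The $j$-th step of an epoch also tests whether bank $j$ is non-current and has no pointer into it. This asks whether certain flags are all clear, so it is a small tree. The control state remembers the current bank and the first bank to pass the test, which becomes current in the next epoch.

There are $2n$ pointers and $2n+1$ non-current banks, so some non-current bank is unreferenced when the epoch starts. Pointers are only copied or directed into the current bank, so an unreferenced non-current bank stays unreferenced until the epoch ends. Hence the search succeeds, and no bank clock is reset while a pointer names it.

*Status of a norm.* A register $\mathit{from}_i$ holds $\bot$ or a step number modulo $2L$. Initially it is 0 if norm $i$ is active, and $\bot$ otherwise. A step $s$ that issues or services norm $i$ writes $s$ if the norm is active after that step, and $\bot$ if it is not.

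After $s$ steps, let $s_0$ be the largest integer at most $s$ that is congruent to $i$ modulo $L$. Steps numbered 0 or less count as resetting nothing, and their flags are still clear. If $\mathit{from}_i\ne\bot$, it denotes a unique $j_0\in[s_0,s]$. By (1), norm $i$ is active exactly when $\mathit{from}_i\ne\bot$ and $\tau_i^\dagger(u_j)$ fails for all $j_0<j\le s$.

For such $j$, the value $u_j(x_i)$ is a difference of two clocks:

- If none of the steps $s_0+1,\dots,j-1$ resets $x_i$, it is the clock named by $\mathit{old}_i$ minus $z_j$.
- Otherwise it is $x_{i,j}-z_j$. Indeed, the last reset of $x_i$ before step $j$ lies within $L$ steps of it, and so also reset $x_{i,j}$. Steps $j,\dots,s$ reset only copies with indices in $j+1,\dots,j+2L-1$, and so leave $x_{i,j}$ alone.

A small tree therefore decides whether norm $i$ is active. It reads $\mathit{from}_i$ and $\mathit{old}_i$, and scans the flags for the first reset of $x_i$ after $s_0$. It then tests fewer than $L$ atoms, stopping at the first that shows expiry. All its atoms are diagonal, so its answer is unaffected by delay.

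*The flattening.* For each leaf of this tree that answers "active", the state carries an ephemeral copy of norm $i$ whose window is the conjunction of that leaf with $\tau_i$.

The transitions on a label are the leaves of a tree that does four things in turn. It determines the move of $M$, tests one bank, computes the new status of the serviced norm (if any) by (1), and reads that norm's pointer $\mathit{cur}_i$. The first stage is small because the guards concerned are intervals of one clock, and the others are small by the above. Each leaf determines all the updates described.

The resulting automaton is deterministic and has polynomial length. It has the same positions as $M$ after attempt-free traces that violate neither, so Lemma 1 completes the proof. ∎
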